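# How Much Randomness Survives at a Local Minimum of a Regularized Deep Neural Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weight matrix of a deep neural network (DNN) is often modeled as the sum of a random matrix $R$ and a low-rank signal $S$. Berlyand, Bourdais, Owhadi and Shmalo showed, for Gaussian $R$, bounded rank and a growth condition on the outer layers, that $\|R\|_F\to0$ at a local minimum of the $L_2$-regularized loss as the width $N$ tends to infinity. We determine how much noise can remain. Our bounds hold at any depth, at all stationary points, for training sets of any size and for signals of rank up to $(1-\kappa)N$, with no growth condition. If the noise has a density and is independent of the training set, then it vanishes exactly once $N$ exceeds an explicit constant. Without these two hypotheses, every layer after the first satisfies $\|R\|_F=O(N^{-1/2}/\log N)$. The exponent $1/2$ is optimal: we construct strict local minima of a three-layer DNN whose middle layer is a matrix of rank at most two plus Gaussian noise of norm $N^{-1/2}/\log^4N$. We also show that gradient flow removes the noise at time $(\log N)/(4\mu)$, where $\mu$ is the regularization parameter.

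## 1 Introduction

DNN classifiers start from random weights and are usually trained by minimizing the cross-entropy loss together with an $L_2$ penalty. Random Matrix Theory offers a way to measure the randomness left in the weights. The spectrum of a trained layer often has a bulk resembling the Marchenko–Pastur (MP) distribution, along with some outliers [12]. This suggests writing the layer as $W=R+S$ and pruning the noise $R$.

Berlyand, Bourdais, Owhadi and Shmalo [1, Theorem 4.1] studied this decomposition for the $N\times N$ middle layer of a three-layer DNN. They take $R$ Gaussian and $S$ of fixed rank with singular values above a threshold, and they impose a growth condition on the outer layers. If training converges to a local minimum, they conclude that

$$\lim_{N\to\infty}\lim_{t\to\infty}\mathbb P(\|R(t)\|_F\le\epsilon)=1\qquad\text{for all }\epsilon>0.\tag{1}$$

Their later paper [2, Theorem 4.8] reaches the same conclusion under a one-sided stationarity condition, a condition on cross terms, and the hypothesis that the propagated effect of $R$ vanishes.

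A second line of work concerns the low-rank bias of weight decay. Each sample contributes a gradient of rank one [6, 19], so a stationary layer has rank at most the size of the training set $T$. This excludes a random bulk when $|T|\ll N$, but says nothing when $|T|\ge N$. Zangrando et al. [19] bound the distance to low rank in terms of how well the hidden features cluster. Bounds on averaged stable ranks are proved in [8, 16]. Invariance of the bulk under gradient descent in two-layer networks is studied in [17].

The goal of this work is to replace (1) by statements that are uniform in the training set and essentially optimal. For a fixed training set, we show that the limit in $N$ in (1) is unnecessary. The reason is that the stationary points form a set of dimension $O(N)$, while a layer has $N^2$ entries. When the noise may depend on the data, we show that $\epsilon$ can be replaced by $CN^{-1/2}/\log N$. We then construct local minima showing that this is optimal up to the power of the logarithm, which we do not determine.

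Section 2 fixes notation. Section 3 states the main theorems and two key lemmas, and Section 4 treats general architectures. The proofs are in the appendices.

## 2 Randomness in Deep Neural Networks

### 2.1 DNNs and stationary points of the regularized loss

Let $\alpha=(W_1,\dots,W_L)$, where $L\ge2$, $W_l\in\mathbb R^{N_l\times N_{l-1}}$, and $N_L=K\ge2$ is the number of classes. For an input $s$, put

$$h_0=s,\qquad z_l=W_lh_{l-1},\qquad h_l=\lambda_l(z_l),\qquad X(\alpha,s)=h_L .$$

The activation $\lambda_l(z)=\max(z,\vartheta_lz)$, with $\vartheta_l\in[-1,1]$, acts entrywise. This covers the absolute value, ReLU, leaky ReLU and the identity.

Let $T$ be a finite labeled training set, with repetitions allowed. Let $\ell_s(X)$ be the cross-entropy of the softmax of $X$ against the label of $s$. It is convex, $\ell_s(0)=\log K$, and $|\nabla\ell_s|\le\sqrt2$. The regularized loss is

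$$\mathcal L(\alpha)=\mathcal E(\alpha)+\mu\sum_{l=1}^L\|W_l\|_F^2,\qquad \mathcal E(\alpha)=\frac1{|T|}\sum_{s\in T}\ell_s(X(\alpha,s)),\qquad\mu>0 .$$

A *gate* for $s$ at $\alpha$ is a tuple $D$ of diagonal matrices $D_l$ whose entries equal $1$ where $z_l>0$, equal $\vartheta_l$ where $z_l<0$, and lie in $[\vartheta_l,1]$ where $z_l=0$. Thus $h_l=D_lz_l$. Put $\delta_L=D_L\nabla\ell_s(X)$ and $\delta_l=D_lW_{l+1}^\top\delta_{l+1}$. Let $\mathcal G(\alpha)$ be the compact convex set of tuples $G$ of the form

$$G_l=\mathbb E\,[\delta_lh_{l-1}^\top],\tag{2}$$

where $s$ is uniform on $T$ and, given $s$, the gate has any finitely supported distribution. We call $\alpha$ *stationary* if $-2\mu\alpha\in\mathcal G(\alpha)$, and we write $\mathcal Z_T$ for the set of stationary points.

Every local minimum is stationary, whether or not $\mathcal L$ is differentiable there. Indeed, along a ray $\alpha+\epsilon\Delta$, all preactivations have constant sign for small $\epsilon>0$. The one-sided derivative of $\mathcal L$ is therefore $\langle G+2\mu\alpha,\Delta\rangle$ for some $G\in\mathcal G(\alpha)$. If $\alpha\notin\mathcal Z_T$, separation gives a $\Delta$ that makes this negative for every $G\in\mathcal G(\alpha)$.

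### 2.2 The MP distribution and singular values

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values and $\|W\|_*=\sum_k\sigma_k(W)$. In particular $\sigma_k(W)\le\|W\|_*/k$. We use the inequalities of Weyl and Mirsky [3]:

$$\sigma_{j+k-1}(U+V)\le\sigma_j(U)+\sigma_k(V),\qquad\sum_k|\sigma_k(U)-\sigma_k(V)|\le\|U-V\|_* .$$

Let $Z$ be $N\times N$ with i.i.d. entries from a fixed law of mean zero and variance one. The empirical spectral distribution of $Z^\top Z/N$ converges to the MP distribution, which has a positive density on $(0,4)$ and no other mass [11]. Together with the law of large numbers, this gives a continuous positive function $Q$ on $(0,1)$ such that, in probability,

$$\sigma_{\lceil uN\rceil}(Z)/\sqrt N\to Q(u)\quad(0<u<1),\qquad\|Z\|_F/N\to1.\tag{3}$$

## 3 Main theoretical results

### 3.1 Assumptions for the main theorems

**Assumption 1 (Architecture and data).** The DNN is as in Section 2.1, and $|s|\le1$ for all $s\in T$. The numbers $L,K,\mu$ are fixed. The widths, the input dimension and $T$ may vary with $N$.

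Inputs of norm at most $\varrho$ reduce to this case by homogeneity, with $\mu$ replaced by $\mu\varrho^{-2/L}$. We write $\bar N$ for the largest hidden width, and

$$B=\max\Big\{1,\sqrt{\tfrac{\log K}{2\mu}}\Big\},\qquad A=\frac{B^{L-1}}{\sqrt2\,\mu}.$$

**Assumption 2 (Noise plus signal).** The layer $W_l$ is $N\times N$, and at training time $t$ we have $W_l(t)=R(t)+S(t)$ with $R(t)=\gamma(t)Z(t)$. Here $Z(t)$ is as in Section 2.2, with a law that does not depend on $t$. The scale $\gamma(t)\ge0$ may be random.

**Assumption 3 (Rank of the signal).** For a fixed $\kappa\in(0,1)$, $\operatorname{rank}S(t)\le(1-\kappa)N$.

The signal and the other layers may depend on $R(t)$ in any way. We say that *training approaches stationarity* if $\operatorname{dist}(\alpha(t),\mathcal Z_T)\to0$ in probability as $t\to\infty$. Convergence to a local minimum is a special case.

### 3.2 A theorem on the exact vanishing of the noise

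**Theorem 3.1.** *Suppose Assumptions 1–3 hold, $T$ is deterministic, and the entries of $Z(t)$ have a density. Fix any $N$ with $\kappa^2N^2>L^2A^2\bar N+1$. If training approaches stationarity, then*

$$\lim_{t\to\infty}\mathbb P(\|R(t)\|_F\le\epsilon)=1\qquad\text{for all }\epsilon>0 .$$

*Moreover, for each $t$, $R(t)=0$ almost surely on the event that $\alpha(t)$ is stationary.*

The proof is in Appendix A.3. By conditioning, the theorem extends to training sets independent of the noise. In the setting of [1] we have $\bar N=N$, so the inner limit in (1) already equals one for every $N$ above a constant. This constant depends on neither $|T|$ nor the input dimension.

### 3.3 A theorem on the magnitude of arbitrary noise

We now drop the density, and we allow $T$ and the noise to depend on each other.

**Theorem 3.2.** *Suppose Assumptions 1–3 hold and training approaches stationarity for each $N$. There is $C=C(L,K,\mu,\kappa)$ such that, if $l\ge2$,*

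$$\lim_{N\to\infty}\liminf_{t\to\infty}\ \mathbb P\Big(\|R(t)\|_F\le\frac{C}{\sqrt N\log N}\Big)=1 .$$

*For $l=1$, the same holds with $C/\sqrt N$.*

The proof is in Appendix A.4. The next theorem shows that noise of nearly this size can survive. It uses the architecture of [1], in which all three layers are trained.

**Theorem 3.3.** *There is an absolute constant $\mu_0>0$ with the following property. Let $0<\mu\le\mu_0$, $L=3$ and $K=2$, and let every activation be the absolute value. Let $R$ be $N\times N$ with i.i.d. $\mathcal N(0,N^{-3}\log^{-8}N)$ entries, so that*

$$\|R\|_F=\frac{1+o_{\mathbb P}(1)}{\sqrt N\log^4N}.$$

*With probability tending to one, there exist matrices $W_1,W_3$, a matrix $S$ of rank at most two, and a finite set $T$ of distinct labeled points in the unit ball of $\mathbb R^{O(\log N)}$, such that $(W_1,R+S,W_3)$ is a strict local minimum of $\mathcal L$.*

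The proof is in Appendix B. Thus the exponent $1/2$ cannot be increased, even for Gaussian noise, bounded rank and strict local minima. The matrices $W_1,W_3,S$ and the set $T$ depend on $R$. For $T$ this is unavoidable, by the proof of Theorem 3.1. The construction is a worst case, and we do not claim that training from a standard initialization reaches it.

### 3.4 A theorem on how the noise decays during training

A *gradient flow* is a locally absolutely continuous curve with $\dot\alpha=-G(t)-2\mu\alpha$ and $G(t)\in\mathcal G(\alpha(t))$ for almost every $t$. No convergence is assumed below.

**Theorem 3.4.** *Suppose Assumption 1 holds, and let a gradient flow start from layers of spectral norm at most $b$. There is $C=C(L,K,\mu,b)$ such that*

$$\|W_l(t)-e^{-2\mu t}W_l(0)\|_*\le C\qquad\text{for all }l\text{ and all }t\ge0.\tag{4}$$

*Suppose also that $W_l(0)$ is $N\times N$ with i.i.d. $\mathcal N(0,1/N)$ entries, and that the bound $b$ holds with probability tending to one. Let $t=t_N$ be any sequence of times. Every decomposition as in Assumption 2, with $S(t)$ within nuclear distance $O(1)$ of a matrix of rank $o(N)$, satisfies*

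$$\|R(t)\|_F=(1+o_{\mathbb P}(1))\sqrt N\,e^{-2\mu t}+O_{\mathbb P}(N^{-1/2}).$$

The proof is in Appendix A.5. By (4), such a decomposition always exists. Its noise tends to zero if and only if $t_N-(\log N)/(4\mu)\to\infty$.

### 3.5 Key lemmas: spectrum and dimension at stationarity

Both lemmas are deterministic and use only Assumption 1.

**Lemma 3.5.** *At every stationary point, $\|W_l\|_F\le B$ and $\|W_l\|_*\le A$ for all $l$. For $l\ge2$ and $k\ge9$,*

$$\sigma_{2k}(W_l)\le\frac{3A^2}{k\lfloor\log_9k\rfloor}.$$

**Lemma 3.6.** *The set $\mathcal Z_T$ is compact. It is a finite union of $C^2$ manifolds of dimension at most $L^2A^2\bar N$.*

The first bound in Lemma 3.5 comes from Euler's identity, as in [8, Lemma 2]. The second follows directly from the rank-one structure used in [6, 19]. The logarithm is gained because the first layer confines all later features to a set of small metric entropy. Lemma 3.6 contrasts with unregularized training, where the interpolating minima of a smooth network generically have codimension equal to the number of constraints [5].

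## 4 Generalized results

Following [1, Section 5], consider a DNN with output $X(s)=\psi_2(W\psi_1(s))$ before the softmax. We allow $\psi_1(s)$ to be a matrix of tokens, and $\psi_2$ to depend on $s$, as it does when there are residual connections.

**Proposition 4.1.** *Suppose $\|\psi_1(s)\|_F\le H$ on $T$, and $\psi_2$ is $\Lambda$-Lipschitz in Euclidean norms. Every local minimum of $W\mapsto\mathcal E+\mu\|W\|_F^2$ satisfies $\|W\|_*\le\Lambda H/(\sqrt2\mu)$. If it also satisfies Assumptions 2 and 3, then $\|R\|_F\le C(\kappa)\Lambda H/(\mu\sqrt N)$ with probability tending to one.*

**Example 4.2.** Take $L=3$, $K=2$, $N_0=N_1=N_2=N$, absolute value activations, and a fixed $\mu\le1/20$. There is a deterministic training set and a number $\gamma\asymp N^{-3/2}$ with the following property. For every matrix $Z$ of signs, some global minimum has $W_1=\gamma Z+S$ with $\operatorname{rank}S\le1$.

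Both statements are proved in Appendix C. The example shows that the order $N^{-1/2}$ is exact in Proposition 4.1 and for $l=1$ in Theorem 3.2. It also shows that Theorem 3.1 fails without a density.

## References

[1] L. Berlyand, T. Bourdais, H. Owhadi, Y. Shmalo. Pruning deep neural networks via a combination of the Marchenko–Pastur distribution and regularization. arXiv:2503.01922, 2025.

[2] L. Berlyand, T. Bourdais, H. Owhadi, Y. Shmalo. Pruning deep neural networks via the Marchenko–Pastur distribution. arXiv:2606.02608, 2026.

[3] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[4] J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.* 188, 2021.

[5] Y. Cooper. The loss landscape of overparameterized neural networks. arXiv:1804.10200.

[6] T. Galanti, Z. Siegel, A. Gupte, T. Poggio. SGD and weight decay secretly minimize the rank of your neural network. arXiv:2206.05794.

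[7] R. Gray, T. Stockham. Dithered quantizers. *IEEE Trans. Inform. Theory* 39, 1993.

[8] I. Kuzborskij, Y. Abbasi-Yadkori. Low-rank bias, weight decay, and model merging in neural networks. arXiv:2502.17340.

[9] T. Laurent, J. von Brecht. The multilinear structure of ReLU networks. ICML, 2018.

[10] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

[11] V. Marchenko, L. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.* 72, 1967. For the finite-variance version, see Z. Bai, J. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, Springer, 2010, Chapter 3.

[12] C. Martin, M. Mahoney. Implicit self-regularization in deep neural networks. *JMLR* 22, 2021.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. ICML, 2020.

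[15] G. Swirszcz, W. Czarnecki, R. Pascanu. Local minima in training of neural networks. arXiv:1611.06310.

[16] N. Timor, G. Vardi, O. Shamir. Implicit regularization towards rank minimization in ReLU networks. arXiv:2201.12760.

[17] Z. Wang, A. Engel, A. Sarwate, I. Dumitriu, T. Chiang. Spectral evolution and invariance in linear-width neural networks. arXiv:2211.06506.

[18] A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

[19] E. Zangrando, P. Deidda, S. Brugiapaglia, N. Guglielmi, F. Tudisco. Provable emergence of deep neural collapse and low-rank bias in $L^2$-regularized nonlinear networks. arXiv:2402.03991.

## Appendix A. Proofs of the upper bounds

### A.1 Proof of Lemma 3.5

**Step 1: Norms.** Since $h_l=D_lz_l$, we have $\delta_l\cdot z_l=\nabla\ell_s(X)\cdot X$ for every $l$. Convexity of $\ell_s$ then gives, for any $\alpha$ and any $G\in\mathcal G(\alpha)$,

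$$\langle G_l,W_l\rangle\ge\mathcal E(\alpha)-\log K.\tag{5}$$

At a stationary point $G_l=-2\mu W_l$, so $\|W_l\|_F\le B$. Consequently $|\delta_l|\le\sqrt2B^{L-l}$ and $|h_{l-1}|\le B^{l-1}$. The triangle inequality in (2) gives $\|W_l\|_*\le A$.

**Step 2: A small net for the features.** Let $m=\lfloor\log_9k\rfloor$. Let $p(s)\in\mathbb R^m$ be the coordinates of $W_1s$ along the top $m$ left singular vectors of $W_1$, padded with zeros if necessary. Since $\sigma_i(W_1)\le A/i$, the vector $p(s)$ lies in the ellipsoid $E$ with semi-axes $A/i$, $i\le m$.

Choose a maximal $T'\subset T$ whose vectors $p(s)$ are pairwise more than $A/m$ apart. The balls of radius $A/(2m)$ around these vectors are disjoint and lie in $\frac32E$. Comparing volumes,

$$|T'|\le3^mm^m/m!\le9^m\le k .$$

By maximality, each $s\in T$ has an $s'\in T'$ with $|W_1(s-s')|\le A/m+2\sigma_{m+1}(W_1)\le3A/m$.

**Step 3: Projection.** Let $P$ project onto the orthogonal complement of the vectors $h_{l-1}(s')$, $s'\in T'$. The map $z_1\mapsto h_{l-1}$ is $B^{l-2}$-Lipschitz, so $|Ph_{l-1}(s)|\le3AB^{l-2}/m$ on $T$. By (2), $\|W_lP\|_*\le3A^2/m$. Since $W_l(I-P)$ has rank at most $k$,

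$$\sigma_{2k}(W_l)\le\sigma_k(W_lP)\le3A^2/(km).\qquad\square$$

### A.2 Proof of Lemma 3.6

The set $\mathcal Z_T$ contains $0$ and is bounded by Lemma 3.5. It is closed, because every gate at a point sufficiently near $\alpha$ is a gate at $\alpha$, and $\delta_lh_{l-1}^\top$ is continuous in $(\alpha,D)$.

**Step 1: Decomposition.** Every set definable in the real field with exponentiation is a finite union of connected $C^2$ submanifolds [10, 18]. The set $\mathcal Z_T$ is definable, since Carathéodory's theorem bounds the number of gates needed in (2). We may therefore split it into finitely many connected $C^2$ manifolds $\Sigma$, on each of which every preactivation of every sample has a constant sign in $\{-,0,+\}$.

**Step 2: Freezing the gates.** We use the piecewise multilinear structure of the DNN, as in [9]. Fix $\alpha\in\Sigma$ and a distribution of gates witnessing its stationarity. Define the smooth function

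$$\mathcal L^\alpha(\alpha')=\mathbb E\,\ell_s(D_LW_L'\cdots D_1W_1's)+\mu|\alpha'|^2 .$$

All points of $\Sigma$ have the same gates, so $\mathcal L^\alpha=\mathcal L$ on $\Sigma$. Also $\nabla\mathcal L^\alpha(\alpha)=0$. As $\alpha$ was arbitrary, $\mathcal L|_\Sigma$ has zero differential and is constant. Differentiating twice along curves in $\Sigma$ gives

$$\nabla^2\mathcal L^\alpha(\alpha)[\Delta,\Delta]=0\qquad\text{for all }\Delta\text{ tangent to }\Sigma\text{ at }\alpha .$$

**Step 3: Counting flat directions.** This Hessian equals $2\mu I+P+M$. Here $P\succeq0$ comes from $\nabla^2\ell_s$, and $M$ comes from the second derivatives of the multilinear output. Thus $M[\Delta,\Delta]\le-2\mu|\Delta|^2$ on the tangent space, which forces

$$4\mu^2\dim\Sigma\le\|M\|_F^2 .$$

The diagonal blocks of $M$ vanish. For $l<k$, the $(k,l)$ block is the average of the bilinear forms

$$(\Delta_k,\Delta_l)\mapsto\delta_k^\top\Delta_kJ\Delta_lh_{l-1},\qquad J=D_{k-1}W_{k-1}\cdots W_{l+1}D_l,$$

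where $J=D_l$ if $k=l+1$. Each such form has Frobenius norm

$$|\delta_k|\,\|J\|_F\,|h_{l-1}|\le\sqrt2B^{L-k}\cdot B^{k-l-1}\sqrt{\bar N}\cdot B^{l-1}=\sqrt{2\bar N}\,B^{L-2}.$$

Hence $\|M\|_F^2\le2L^2B^{2L-4}\bar N$, and $\dim\Sigma\le L^2A^2\bar N$. $\square$

### A.3 Proof of Theorem 3.1

Let $r=\lfloor(1-\kappa)N\rfloor$, and let $\mathcal W$ be the compact set of $l$-th layers of stationary points. The matrices of rank at most $r$ form finitely many manifolds of dimension at most $N^2-(N-r)^2$. By Lemma 3.6, the set

$$\mathcal N=\{cW+S:\ c\in\mathbb R,\ W\in\mathcal W,\ \operatorname{rank}S\le r\}$$

is a finite union of $C^1$ images of manifolds of dimension at most $1+L^2A^2\bar N+(1-\kappa^2)N^2<N^2$. It has Lebesgue measure zero. If $\alpha(t)$ is stationary and $\gamma(t)>0$, then $Z(t)\in\mathcal N$. This proves the last assertion.

For $\epsilon>0$, put

$$D_\epsilon(Z)=\min\{\sigma_{r+1}(Z-cW):\ 0\le c\le1/\epsilon,\ W\in\mathcal W\}.$$

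By compactness, $D_\epsilon>0$ outside $\mathcal N$. On the event $\gamma(t)\ge\epsilon$, every $W\in\mathcal W$ satisfies

$$\|W_l(t)-W\|_F\ge\sigma_{r+1}(\gamma(t)Z(t)-W)\ge\epsilon D_\epsilon(Z(t)).$$

Therefore, for any $\eta>0$,

$$\mathbb P(\gamma(t)\ge\epsilon)\le\mathbb P(D_\epsilon(Z(t))\le\eta)+\mathbb P(\operatorname{dist}(\alpha(t),\mathcal Z_T)\ge\epsilon\eta).$$

The first term does not depend on $t$. Letting $t\to\infty$ and then $\eta\to0$ gives $\gamma(t)\to0$ in probability. The law of $\|Z(t)\|_F$ is fixed, so $\|R(t)\|_F\to0$ in probability. $\square$

### A.4 Proof of Theorem 3.2

Let $k=\lfloor\kappa N/2\rfloor$. Weyl's inequality and Assumption 3 give $\sigma_{\lceil(1-\kappa/2)N\rceil}(R(t))\le\sigma_k(W_l(t))$. By (3), with probability tending to one uniformly in $t$,

$$\|R(t)\|_F\le\frac{2\sqrt N}{Q(1-\kappa/2)}\,\sigma_k(W_l(t)).\tag{6}$$

For $l\ge2$, Lemma 3.5 gives $\sigma_k(W_l(t))\le C/(N\log N)+\operatorname{dist}(\alpha(t),\mathcal Z_T)$. For $l=1$, it gives the same bound with $C/N$. Let $t\to\infty$, then $N\to\infty$, and enlarge $C$. $\square$

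### A.5 Proof of Theorem 3.4

The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Hence, for almost every $t$, we have $\dot h_l=D_l\dot z_l$ for every gate, and so $\dot{\mathcal E}=\langle G,\dot\alpha\rangle$ (compare [4]). By (5) and $\mathcal E\ge0$,

$$\dot{\mathcal E}\le-|G|^2-2\mu\mathcal E+2\mu L\log K .$$

Multiplying by $e^{2\mu t}$ and integrating gives

$$\int_0^te^{-2\mu(t-u)}|G(u)|^2\,du\le\mathcal E(\alpha(0))+L\log K\le\sqrt2\,b^L+(L+1)\log K=:C_1 .$$

As in the unrolled recursion of [6],

$$W_l(t)-e^{-2\mu t}W_l(0)=-\int_0^te^{-2\mu(t-u)}G_l(u)\,du .$$

By Cauchy–Schwarz, this matrix has Frobenius norm at most $\sqrt{C_1/(2\mu)}$. So every layer has spectral norm at most $b'=b+\sqrt{C_1/(2\mu)}$ at all times. By (2), $\|G_l\|_*\le\sqrt2\,(b')^{L-1}$, and (4) follows.

Put $\mathfrak m(W)=\sum_{N/4<k\le N/2}\sigma_k(W)$ and $c=\int_{1/4}^{1/2}Q$. Let $S_0$ be the matrix of rank $o(N)$ near $S(t)$. Weyl's inequality and (3) give

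$$\mathfrak m(R(t)+S_0)=(c+o_{\mathbb P}(1))\sqrt N\|R(t)\|_F,\qquad\mathfrak m(e^{-2\mu t}W_l(0))=(c+o_{\mathbb P}(1))Ne^{-2\mu t}.$$

By (4) and Mirsky's inequality, these quantities differ by $O_{\mathbb P}(1)$. Divide by $\sqrt N$. $\square$

## Appendix B. Proof of Theorem 3.3

We choose the weights first and then design the data. Local minima on designed data appear in [15], and minima on activation boundaries in [9]. The difficulty here is to balance the penalty on about $N^2$ prescribed random weights while $\mu$ stays fixed.

Notation is local to this appendix. All constants are absolute, and $N$ is large.

### B.1 An identity for majority functions

Let $\mathcal V$ be the set of vectors in $\{0,\pm1\}^d$ with an odd number of nonzero entries.

**Lemma B.1.** *There are real numbers $\nu_v$ with $\sum_{v\in\mathcal V}|\nu_v|\le Cd$ such that, for all $b,b'\in\{\pm1\}^d$,*

$$\sum_{v\in\mathcal V}\nu_v\operatorname{sgn}(v\cdot b)\operatorname{sgn}(v\cdot b')=\mathbf 1_{b=b'}-\mathbf 1_{b=-b'}.$$

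*Proof.* Let $\mathsf K_j$ be the average of $\prod_{i\in I}b_ib_i'$ over all sets $I$ of size $2j+1$. The right side equals the convex combination $\sum_j2^{1-d}\binom d{2j+1}\mathsf K_j$. It therefore suffices to represent each $\mathsf K_j$ with total weight at most $Cd$.

Put $\mathsf c_m=4^{-m}\binom{2m}m\asymp(m+1)^{-1/2}$. The Fourier coefficients of majority on $2m+1$ bits vanish on sets of even size. On sets of size $2j+1$ they equal $(-1)^j\mathsf c_m\binom mj/\binom{2m}{2j}$ [13, Theorem 5.19].

Let $\mathsf M_m$ be the average of $\operatorname{sgn}(v\cdot b)\operatorname{sgn}(v\cdot b')$ over all $v$ with $2m+1$ nonzero entries. Average first over the signs of $v$, then over its support. Using $\binom mj^2/\binom{2m}{2j}=\mathsf c_j\mathsf c_{m-j}/\mathsf c_m$, we get

$$\frac{\mathsf M_m}{(2m+1)\mathsf c_m}=\sum_{j\le m}\mathsf c_{m-j}\frac{\mathsf c_j\mathsf K_j}{2j+1}.$$

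Since $\sum_k\mathsf c_kz^k=(1-z)^{-1/2}$, this convolution is inverted by the coefficients $\mathsf e_k=O((k+1)^{-3/2})$ of $(1-z)^{1/2}$:

$$\mathsf K_j=\frac{2j+1}{\mathsf c_j}\sum_{m\le j}\frac{\mathsf e_{j-m}}{(2m+1)\mathsf c_m}\mathsf M_m .$$

The total weight is at most $C(j+1)^{3/2}\sum_{m\le j}(j-m+1)^{-3/2}(m+1)^{-1/2}$. Splitting the sum at $m=j/2$ bounds this by $C(j+1)$. $\square$

### B.2 The weights

Put $n=N-1$ and $\gamma=1/(N\log^4N)$, so that the entries of $R$ have variance $\gamma^2/N$. Let $d\asymp\log N$ be the least integer with $2^{d-1}\ge n$. Choose distinct $b_1,\dots,b_n\in\{\pm1\}^d$ with first coordinate $1$.

Inputs are $s=(x,y)\in\mathbb R^{d+1}\times\mathbb R$, and $e_0,\dots,e_d$ is the standard basis of $\mathbb R^{d+1}$. Define

$$u_i=\frac{(1,b_i/d)}{\sqrt{1+1/d}},\qquad h(x)=\frac{(|u_i\cdot x|)_{i\le n}}{\sqrt n},\qquad\bar\omega=\frac{(1,\dots,1)}{\sqrt n},\qquad m(x)=\bar\omega\cdot h(x).$$

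The $u_i$ are pairwise non-parallel unit vectors, so the functions $|u_i\cdot x|$ are linearly independent.

Let $\mathcal P$ consist of $e_0,\dots,e_d$ and, for each $v\in\mathcal V$, the points

$$(0,v),\qquad(0,v)\pm e_0/(2d),\qquad(0,v)\pm e_k/2\quad(1\le k\le d).\tag{7}$$

Since $v\cdot b_i$ is odd, $\operatorname{sgn}(u_i\cdot x)=\operatorname{sgn}(v\cdot b_i)$ at all points (7). We have $|\mathcal P|=N^{O(1)}$. Each $x\in\mathcal P$ satisfies $|x|\le2\sqrt d$, $|h(x)|\le2$ and $1/(3d)\le m(x)\le|x|$.

Index the columns of $W_2$ by $0,\dots,n$. Split its rows into sets $J_1,J_2$ of sizes $\lfloor N/2\rfloor,\lceil N/2\rceil$, with the last row in $J_2$. Define $\alpha^*=(W_1,W_2,W_3)$ as follows.

- For $i\ge1$, column $i$ of $W_2$ is column $i$ of $R$ plus $t_i\mathbf 1$, where $t_i$ is the larger number giving it norm $n^{-1/2}$. Call this $N\times n$ block $W'$. Write its rows as $r_j\omega_j$, with $r_j>0$ and $|\omega_j|=1$, and put $\zeta_j=\omega_j-\bar\omega$.
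- For $j\in J_g$, the entry of $W_2$ in column $0$ is $-gr_j$. Row $j$ then has norm $a_j=r_j\sqrt{1+g^2}$. Column $0$ has some norm $\beta\in[1,2]$.
- The rows of $W_1$ are $U_0=(0,\beta)$ and $U_i=(u_i/\sqrt n,0)$ for $i\ge1$.
- Column $j$ of $W_3$ is $a_j(1,1)^\top/\sqrt2$ for $j\in J_1$, and $a_j(1,-1)^\top/\sqrt2$ for $j\in J_2$.

Then $S=W_2-R$ has rank at most two, and each layer has squared Frobenius norm $1+\beta^2\le5$. Write $W_{ji}$ for the entries of $W_2$. The weights are balanced:

$$\sum_jW_{ji}^2=|U_i|^2,\qquad\sum_iW_{ji}^2=a_j^2.\tag{8}$$

**Lemma B.2.** *For some $\varepsilon_N=C\gamma\sqrt d$, with probability tending to one, the weights are well defined and:*

*(a) $|\sqrt Nr_j-1|$, $|\zeta_{ji}|$ and $|\zeta_j\cdot h(x)|$ are at most $\varepsilon_N$ for all $i,j$ and all $x\in\mathcal P$.*

*(b) $W_2$ is invertible, and $(\omega_j-\omega_k)\cdot\varsigma\ne0$ for all $j\ne k$ and $\varsigma\in\{\pm1\}^n$.*

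*Proof.* (a) Let $R_j'$ be row $j$ of $R$ without entry $0$. Let $\bar R_i$ be the mean of column $i$, and $R_i^\perp$ the centered column. Let $\mathcal H$ consist of $\bar\omega$, the coordinate vectors and $h(\mathcal P)$. Gaussian tails and a union bound give, with probability tending to one,

$$|R_j'\cdot h|\le C\gamma\sqrt{d/N}\,|h|\quad(h\in\mathcal H),\qquad|\bar R_i|\le C\gamma\sqrt d/N .$$

In particular, all rows $R_j'$ and all columns $i\ge1$ have squared norm $O(\gamma^2d)$. Since $N\gamma\sqrt d\le1$,

$$t_i=\sqrt{(1/n-|R_i^\perp|^2)/N}-\bar R_i=(nN)^{-1/2}+O(\gamma\sqrt d/N).$$

So $\sqrt Nr_j\omega_j$ is within $O(\gamma\sqrt d)$ of $\bar\omega+\sqrt NR_j'$ in Euclidean norm. Taking squared norms gives $Nr_j^2=1+O(\gamma\sqrt d)$. Pairing with $h\in\mathcal H$ gives the other bounds.

(b) On the event in (a), the columns $i\ge1$ of $R$ lie in the box $|R_{ji}|<1/(4N)$. On this box the formula for $t_i$ makes all entries of $W'$ positive, so $W_2$ and the $\omega_j$ are real analytic in $R$. It suffices to show that none of the quantities in (b) vanishes identically.

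Every matrix near $(nN)^{-1/2}\mathbf 1\mathbf 1^\top$ with column norms $n^{-1/2}$ occurs as $W'$. Two rows can thus be varied freely, with a third restoring the column norms. This handles $(\omega_j-\omega_k)\cdot\varsigma$.

For the determinant, take $W'$ proportional to $\mathbf 1\mathbf 1^\top+\epsilon\binom{I_n}{0}$ with $\epsilon>0$ small. It has rank $n$ and left null vector $(1,\dots,1,-n-\epsilon)$. The inner product of this vector with column $0$ tends to $|J_1|/\sqrt N\ne0$ as $\epsilon\to0$. $\square$

From now on we work on this event. Put $t=\beta|y|$ and $\tau_j(x)=\omega_j\cdot h(x)$. The second-layer preactivations are

$$z_j=r_j(\tau_j(x)-gt)\qquad(j\in J_g).$$

With $Y_g=\sum_{j\in J_g}a_j|z_j|$, the outputs are $X_1=(Y_1+Y_2)/\sqrt2$ and $X_2=|Y_1-Y_2|/\sqrt2$. The loss depends only on the margin $f(\alpha,s)=X_1-X_2$. At $\alpha^*$ it equals $f^*(s)=\sqrt2\min(Y_1,Y_2)$.

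By (a), $\omega_{ji}=(1+o(1))/\sqrt n$. Hence, uniformly in the input,

$$\tau_j=(1+o(1))m,\qquad Y_g=\tfrac12\sqrt{1+g^2}\,|m-gt|+o(m+t).\tag{9}$$

When $m=m(x)>0$, this has two consequences.

- **(I)** If $0.9m\le gt\le1.1m$, then $Y_g<Y_{3-g}$, and the $z_j$ with $j\notin J_g$ have a fixed nonzero sign.
- **(II)** If $0.55m\le t\le0.85m$, then $z_j>0$ on $J_1$ and $z_j<0$ on $J_2$. At $t/m=0.55,\,0.7,\,0.85$, the ratio $(Y_1-Y_2)/m$ is within $0.01$ of $0.21,\,-0.24,\,-0.68$, respectively.

### B.3 Balancing the penalty

Call an input *regular* if no preactivation in any of the three layers vanishes at $\alpha^*$.

**Lemma B.3.** *There are finitely many regular unit vectors $s_k$ and real numbers $c_k$ with $\sum_k|c_k|\le C_0$ and $\alpha^*=\sum_kc_k\nabla_\alpha f(\alpha^*,s_k)$.*

*Proof.* Fix a direction $\Delta$ such that $F(s)=\langle\nabla_\alpha f(\alpha^*,s),\Delta\rangle$ satisfies $|F(s)|\le|s|$ at all regular inputs. We show that $|\langle\alpha^*,\Delta\rangle|\le C$. By separation, $\alpha^*$ then lies in $C$ times the closed absolutely convex hull of the gradients at regular unit vectors. The origin is in the relative interior of that hull, so $\alpha^*$ lies in $2C$ times the hull itself. This gives the lemma.

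**Step 1: Path variables.** Make the orthogonal change of variables that replaces the two rows of $W_3$ by their sum and their difference, each divided by $\sqrt2$. Call the new rows $a^{(1)},a^{(2)}$. At $\alpha^*$ we have $a_j^{(g)}=a_j\mathbf 1_{j\in J_g}$. At a regular input with $Y_g<Y_{3-g}$, and for $\alpha$ near $\alpha^*$,

$$f=\sqrt2\sum_ja_j^{(g)}|z_j| .$$

For $j\in J_g$, let $P_{ji}$ be the derivative of $a_j^{(g)}W_{ji}U_i$ in the direction $\Delta$. For $i\ge1$, let $V_{ji}$ be its $x$-part. Write the $y$-coordinate of $P_{j0}$ as $-g\beta p_j$. The product rule and (8) give

$$\langle\alpha^*,\Delta\rangle=\sum_{j,i}\frac{W_{ji}\,U_i\cdot P_{ji}}{a_j|U_i|^2}=\sum_{g=1}^2\frac1{\sqrt{1+g^2}}\sum_{j\in J_g}\Big[g^2p_j+\sum_{i\ge1}u_i\cdot V_{ji}+\sqrt n\sum_{i\ge1}\zeta_{ji}\,u_i\cdot V_{ji}\Big].\tag{10}$$

Fix $g$. In the rest of this proof, sums over $j$ run over $J_g$ and sums over $i$ run over $1,\dots,n$. We bound the three contributions to (10).

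**Step 2: The first two contributions.** Put

$$\varphi_j(x)=\sum_i\operatorname{sgn}(u_i\cdot x)\,V_{ji}\cdot x,\qquad\varphi=\sum_j\varphi_j,\qquad p=\sum_jp_j .$$

Let $x\in\mathcal P$ and $q=g\beta y\in[0.9m,1.1m]$. By (I), the inputs $(x,\pm y)$ are regular for all but finitely many $q$. Their norm is at most $2|x|$. The terms odd in $y$ cancel in the sum below, so

$$\frac{F(x,y)+F(x,-y)}{2\sqrt2}=H(x,q)+E_x(q),\qquad H(x,q)=\sum_j\operatorname{sgn}(\tau_j-q)\,(\varphi_j(x)-p_jq).$$

Here $E_x$ collects the terms $\dot a_k^{(g)}|z_k|$ with $k\notin J_g$. By (I), it is affine in $q$.

We have $|\tau_j-m|\le\varepsilon_N<m/20$. Thus the affine functions $E_x+(\varphi-pq)$ and $E_x-(\varphi-pq)$ are bounded by $C|x|$ on $[0.9m,0.95m]$ and $[1.05m,1.1m]$, respectively. Being affine, both are bounded by a larger constant times $|x|$ on $[0,1.1m]$. It follows that

$$|\varphi(x)|+m|p|\le C|x|,\qquad|H(x,q)|\le C|x|\quad\text{for almost every }q\in[0.9m,1.1m].\tag{11}$$

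Taking $x=e_0$ gives $|p|\le C$. Moreover,

$$\Big|\sum_{j,i}u_i\cdot V_{ji}\Big|=\frac{\big|\varphi(e_0)+d^{-1}\sum_{k=1}^d\varphi(e_k)\big|}{\sqrt{1+1/d}}\le C .$$

**Step 3: Averaging the threshold.** Averaging a sign over a uniform threshold makes it linear. This is the dithering device of quantization theory [7]. Direct integration gives

$$\int_{m-\varepsilon_N}^{m+\varepsilon_N}H(x,q)\,dq=\Psi(x)+\varepsilon_N^2p,\qquad\Psi=\sum_j\big[2(\tau_j-m)\varphi_j-p_j(\tau_j^2-m^2)\big].$$

By (11), $|\Psi|\le C\varepsilon_N\sqrt d\le C\gamma d$ on $\mathcal P$.

Fix $v\in\mathcal V$ and put $\varsigma_i=\operatorname{sgn}(v\cdot b_i)$. On the cone where $\operatorname{sgn}(u_i\cdot x)=\varsigma_i$ for all $i$, the functions $\tau_j,m,\varphi_j$ are linear, with gradients

$$\nabla\tau_j=\frac1{\sqrt n}\sum_i\omega_{ji}\varsigma_iu_i,\qquad\nabla m=\frac1{\sqrt n}\sum_i\bar\omega_i\varsigma_iu_i,\qquad\nabla\varphi_j=\sum_i\varsigma_iV_{ji}.$$

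On this cone, $\Psi$ is a quadratic form $\Psi_v$. Second differences at the points (7) give

$$|\operatorname{tr}\Psi_v|\le(8d^2+8d)\max_{\mathcal P}|\Psi|\le C\gamma d^3 .$$

**Step 4: The third contribution.** The trace of a product of two linear forms is the inner product of their gradients. No two of the $b_i$ are opposite, so Lemma B.1 gives $\sum_v\nu_v\varsigma_i\varsigma_k=\mathbf 1_{i=k}$. Therefore

$$\sum_v\nu_v\operatorname{tr}\Psi_v=\frac2{\sqrt n}\sum_{j,i}\zeta_{ji}\,u_i\cdot V_{ji}-\frac1n\sum_jp_j\big(|\omega_j|^2-|\bar\omega|^2\big).$$

The last sum vanishes, because $|\omega_j|=|\bar\omega|=1$. Hence

$$\sqrt n\,\Big|\sum_{j,i}\zeta_{ji}\,u_i\cdot V_{ji}\Big|\le Cn\gamma d^4\le C .$$

This bounds (10). $\square$

### B.4 Inputs on activation boundaries

Suppose exactly one preactivation $z$ vanishes at $(\alpha^*,s)$. Near this point,

$$f(\alpha,s')=P(\alpha)\cdot s'+\Gamma(\alpha)|z(\alpha,s')|,$$

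where $P,\Gamma,z$ are polynomial in $\alpha$, and $z$ is linear in $s'$. Call $s$ a *kink* if in addition $\Gamma(\alpha^*)\ne0$ and $\nabla_{s'}z(\alpha^*,s)\ne0$.

At a kink, choose a short vector $w$ not orthogonal to this gradient. Then $s\pm w$ and $s\pm2w$ are regular. For all $\alpha$ near $\alpha^*$,

$$2f(\alpha,s)+\sum_\pm\big[f(\alpha,s\pm2w)-2f(\alpha,s\pm w)\big]=2\Gamma(\alpha)|z(\alpha,s)|.\tag{12}$$

The next lemma is an infinitesimal form of the principle that activation boundaries determine weights up to scaling [14].

**Lemma B.4.** *There is a finite set of kinks with the following property. If the derivative of $z(\cdot,s)$ in the direction $\Delta$ vanishes at each of them, then $\Delta$ is the tangent at $\epsilon=0$ to a curve that multiplies*

$$U_i\text{ by }e^{\epsilon\theta_i},\qquad W_{ji}\text{ by }e^{\epsilon(\eta_j-\theta_i)},\qquad(W_3)_{1j}\text{ by }(1+\epsilon\xi_j)e^{-\epsilon\eta_j},\qquad(W_3)_{2j}\text{ by }(1+\epsilon\xi)e^{-\epsilon\eta_j},\tag{13}$$

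*for some real numbers $\theta_i,\eta_j,\xi_j,\xi$.*

*Proof.* The conditions are linear in $\Delta$, so we may impose them at all kinks and then select finitely many.

**First layer.** For $i\ge1$, take $x\in u_i^\perp$ outside the other hyperplanes $u_k^\perp$, and take $y$ large. By (9), all $z_j<0$ and $Y_1<Y_2$. This is a kink, with $\Gamma=-\sqrt2\sum_{j\in J_1}a_jW_{ji}\ne0$. For $i=0$, take $y=0$ and all $u_k\cdot x\ne0$. Then all $z_j>0$, $Y_1<Y_2$, and $\Gamma=\sqrt2\sum_{j\in J_1}a_jW_{j0}\ne0$. In both cases the kinks span $U_i^\perp$. Hence $\dot U_i=\theta_iU_i$ for some $\theta_i$.

**Second layer.** We now have $\dot z_j=\Delta_j'\cdot(t,h(x))$, where $\Delta_{ji}'=\dot W_{ji}+\theta_iW_{ji}$. By Lemma B.2(b), for $j\neq k$ the function $\tau_j-\tau_k$ has nonzero derivative along $e_0$ wherever all $u_i\cdot x\ne0$. So for a dense set of $x$, all $u_i\cdot x$ are nonzero and the $\tau_k(x)$ are distinct.

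For such $x$ and $j\in J_g$, the choice $gt=\tau_j(x)$ gives a kink with $\Gamma=\sqrt2a_j$, by (I). The coordinates of $h$ are linearly independent, so the vectors $(\tau_j(x)/g,h(x))$ span the orthogonal complement of row $j$ of $W_2$. Hence $\Delta_{ji}'=\eta_jW_{ji}$ for some $\eta_j$, and $\dot z_j=\eta_jz_j$.

**Third layer.** In region (II), $Y_1-Y_2$ is a fixed linear function of $(t,h(x))$, and it changes sign as $t$ varies. Each $x$ with all $u_i\cdot x\ne0$ therefore gives a kink of the second output, with $\Gamma=-1$. The corresponding vectors $(t,h(x))$ span a space of dimension $n$.

The matrix $W_2$ is invertible, and the signs of the $z_j$ are fixed. So the vectors $(|z_j|)_j$ span the orthogonal complement of the second row of $W_3$. Hence $(\dot W_3)_{2j}+\eta_j(W_3)_{2j}=\xi(W_3)_{2j}$ for some $\xi$. The first row of $W_3$ has no zero entry, so (13) imposes no restriction on it. $\square$

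Along the curve (13), the margin at a regular input is affine in $\epsilon$ near $0$. Its slope is

$$F(s)=\frac1{\sqrt2}\sum_j\xi_ja_j|z_j|-\xi X_2(s).$$

Let $\hat s_1,\hat s_2,\hat s_3$ be the inputs with $x=e_0/2$, $y>0$ and $t/m=0.55,\,0.7,\,0.85$. They are regular and lie in the unit ball. By (II), each $|z_j|$ has zero second difference at these points, while the second difference of $X_2$ is at least $m/4$. Since $m\to1/2$, there is an absolute $c'>0$ with

$$\sum_{k=1}^3F(\hat s_k)^2\ge c'\xi^2.\tag{14}$$

### B.5 The training set

**Step 1: Target coefficients.** We form a finite list of inputs $s$ in the unit ball, each with a coefficient $\chi_s$.

- Include the points $s_k$ of Lemma B.3, with coefficients $2\mu c_k$.
- Rescale each kink of Lemma B.4 to norm $1/2$. Include the five points in (12), with the coefficients of (12) multiplied by $-\epsilon_0\operatorname{sgn}\Gamma(\alpha^*)$. Choose $\epsilon_0>0$ so small that these coefficients have total absolute value at most $\mu$.
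- Include $\hat s_1,\hat s_2,\hat s_3$, with coefficient $0$.

Then $\|\chi\|_1\le(2C_0+1)\mu$. At each listed point $0<f^*(s)\le5^{3/2}<12$, because at most one $z_j$ vanishes.

Choose positive rational weights $\pi_s$ summing to one. Give weight $1/6$ to each $\hat s_k$, and weight at least $|\chi_s|/(3\|\chi\|_1)$ to every other point. For small $\mu_0$, we have $|2\chi_s/\pi_s|\le10^{-3}$.

**Step 2: Labeled points.** For a listed $s$, consider the point $\varrho s$ in class 1 and the point $\varrho's$ in class 2. By homogeneity, their total loss is

$$\log(1+e^{-\varrho f})+\log(1+e^{\varrho'f}),\qquad f=f(\alpha,s).$$

Its derivative in $f$ at $f^*(s)$ is $\psi_-(\varrho')-\psi_+(\varrho)$, where $\psi_\pm(\varrho)=\varrho/(1+e^{\pm\varrho f^*(s)})$.

On $[0,1/24]$, both $\psi_\pm$ have derivative in $[1/4,3/4]$. So for each $\varrho\in[1/192,1/96]$ there is a unique $\varrho'\in(0,1/24)$ with

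$$\psi_+(\varrho)-\psi_-(\varrho')=2\chi_s/\pi_s .$$

For $|f-f^*(s)|\le1$, the second derivative of the pair's loss is bounded below by a positive absolute constant.

Let $M$ be a common denominator of the $\pi_s$, and let $T$ contain $M\pi_s$ such pairs for each $s$. The $2M$ points can be chosen distinct by varying $\varrho$. Indeed, $\varrho'$ is strictly increasing in $\varrho$. Also $\varrho'=\varrho$ for at most one value, since $\psi_+(\varrho)-\psi_-(\varrho)=-\varrho\tanh(\varrho f^*(s)/2)$ is strictly monotone.

By convexity, there is an absolute $c''>0$ such that, near $\alpha^*$,

$$\mathcal E(\alpha)-\mathcal E(\alpha^*)\ge-\sum_s\chi_s\big(f(\alpha,s)-f^*(s)\big)+c''\sum_{k=1}^3\big(f(\alpha,\hat s_k)-f^*(\hat s_k)\big)^2 .$$

**Step 3: A smooth lower bound.** Define

$$\Phi(\alpha)=\mu|\alpha|^2-2\mu\sum_kc_kf(\alpha,s_k)+c''\sum_{k=1}^3\big(f(\alpha,\hat s_k)-f^*(\hat s_k)\big)^2 .$$

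This function is smooth near $\alpha^*$, and $\nabla\Phi(\alpha^*)=0$ by Lemma B.3. By (12), each kink contributes $2\epsilon_0|\Gamma(\alpha)|\,|z(\alpha,s)|$ to the bound in Step 2, and $z(\alpha^*,s)=0$. So for every $\Lambda>0$, on some neighborhood of $\alpha^*$,

$$\mathcal L(\alpha)-\mathcal L(\alpha^*)\ge\Phi(\alpha)-\Phi(\alpha^*)+\Lambda\sum_{\text{kinks }s}z(\alpha,s)^2.\tag{15}$$

**Step 4: Positivity.** Let $\Delta\ne0$ annihilate the gradients of all the $z(\cdot,s)$ in (15). By Lemma B.4, it is tangent to a curve (13). Since $\nabla\Phi(\alpha^*)=0$, the number $\frac12\nabla^2\Phi[\Delta,\Delta]$ is the coefficient of $\epsilon^2$ in $\Phi$ along this curve.

The terms $f(\alpha,s_k)$ are affine in $\epsilon$ and contribute nothing. By (8), the penalty contributes

$$\mu\sum_{j,i}W_{ji}^2\Big[2\theta_i^2+2(\eta_j-\theta_i)^2+\frac{\xi_j^2+\xi^2}2-2\eta_j(\xi_j+\xi)+2\eta_j^2\Big].$$

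The bracket equals

$$(2\theta_i-\eta_j)^2+3\Big(\eta_j-\frac{\xi_j+\xi}3\Big)^2+\frac{(\xi_j-2\xi)^2}6-\frac{\xi^2}2 .$$

The negative terms total at most $\frac52\mu\xi^2$. By (14), the last part of $\Phi$ contributes at least $c'c''\xi^2$. Require $\mu_0<\frac25c'c''$. All $W_{ji}$ are nonzero, so $\nabla^2\Phi[\Delta,\Delta]>0$ unless all the parameters in (13) vanish.

Thus $\nabla^2\Phi(\alpha^*)$ is positive definite on the common kernel of the gradients of the $z(\cdot,s)$. By compactness of the unit sphere, the right side of (15) has a positive definite Hessian at $\alpha^*$ once $\Lambda$ is large. Its value and gradient vanish there. Hence $\alpha^*$ is a strict local minimum of $\mathcal L$. $\square$

## Appendix C. Proofs for Section 4

*Proof of Proposition 4.1.* Write $W=U\Sigma V^\top$ and replace $W$ by $W-\epsilon UV^\top$. The penalty decreases by $2\mu\epsilon\|W\|_*+O(\epsilon^2)$. The cross-entropy increases by at most $\sqrt2\Lambda H\epsilon$. Local minimality gives the nuclear norm bound, and (6) gives the bound on $R$. $\square$

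*Proof of Example 4.2.* Let $n=N-1$, and let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^N$. Let $T$ consist of $n$ copies of $e_0$ together with $e_1,\dots,e_n$, all in class 1. Put $\ell(u)=\log(1+e^{-u})$, $t_i=|W_1e_i|$ and $c=\|W_2\|_F\|W_3\|_F$. The margin at $e_i$ is at most $ct_i$, so

$$\mathcal L\ge\frac12\ell(ct_0)+\frac1{2n}\sum_{i=1}^n\ell(ct_i)+\mu\Big(2c+\sum_{i=0}^nt_i^2\Big).$$

For any sign matrix $Z$, equality holds when $W_1e_i=t_iZe_i/\sqrt N$, $W_2=\sqrt c\,\mathbf 1\mathbf 1^\top/N$, and $W_3$ has rows $\sqrt{c/N}\,\mathbf 1^\top$ and $0$. A minimizer of the right side over $c,t_i\ge0$ therefore gives a global minimum of $\mathcal L$ for every $Z$.

Testing $c=t_0=1$ with the other $t_i=0$ shows that the minimum is at most $\log2-0.03$. Hence $c\le1/\mu$ and $t_i\le\mu^{-1/2}$ at a minimizer. Since $\ell(u)\ge\log2-u/2$, we also get $c\ge0.06\sqrt\mu$.

For $i\ge1$, $t_i$ is the unique root $t$ of $4\mu nt(1+e^{ct})=c$, so $t\asymp1/N$. With $\gamma=t/\sqrt N$, the matrix $W_1-\gamma Z$ has at most one nonzero column. $\square$
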